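\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Simple and Sharper Analysis of Linear Contextual Bandits\\
with Rare Parameter Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \texttt{BLCE-G} and \texttt{BLCE}, the algorithms of Yu and Oh for
linear contextual bandits with $\Ocal(\log\log T)$ parameter updates. One short
proof shows that both have expected regret
$\Ocal\big(\sqrt{dT\log\log T}\,(\sqrt{\log(KT)}\wedge\sqrt{d+\log T})\big)$
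with $K$ arms, dimension $d$ and horizon $T$. The algorithms and assumptions are
unchanged, and the bound improves the two original guarantees by factors of
$\sqrt{\log d}$ and $\sqrt{\log T}$, respectively. The main step is that, when
the most uncertain arm is pulled from each of a sequence of i.i.d.\ context sets,
the expected squared uncertainty of the $n$-th pull is at most $8d/n$. This
follows from the Sherman--Morrison formula and the Cauchy--Schwarz inequality.
The proof uses no optimal design theory, matrix concentration or elliptical
potential lemma.
\end{abstract}

\section{Introduction}

In a stochastic \emph{linear contextual bandit}, a learner is shown $K$ feature
vectors per round, picks one, and earns a noisy linear reward. Refitting the
reward model can be costly, so it is useful to know how seldom this can be done.
\citet{yu2026} showed that $\Ocal(\log\log T)$ refits suffice for two
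computationally light algorithms to be minimax optimal up to logarithmic
factors, whatever the size of $K$. Write
\[
\Lambda:=\log(KT)\wedge(d+\log T).
\]
Their main result (Theorem~1 there) bounds the regret of \texttt{BLCE-G} by
$\Ocal(\sqrt{dT\Lambda\log d\log\log T})$. Between refits, this algorithm first
samples from near G-optimal designs and then pulls the arms of largest
uncertainty. The variant \texttt{BLCE} omits the designs. It has a shorter
analysis, but its guarantee (Theorem~2 there) has $\log T$ in place of $\log d$.

This raises two questions:
\begin{itemize}
\item Can the guarantee for \texttt{BLCE-G} be proved without analyzing the
design rounds?
\item Is either of the factors $\log d$ and $\log T$ needed?
\end{itemize}
Both are settled by a closer look at the uncertainty-driven rounds. We
contribute the following.
\begin{itemize}
\item \textbf{A log-free bound on uncertainty.}
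Let $u_n$ be the expected squared uncertainty in the $n$-th such round. We show
that $(n-m+1)u_n^2\le 2d\,u_m$ for $m\le n$. Taking $m=\lceil n/2\rceil$ gives
$u_n\le 8d/n$ by induction (Lemma~\ref{lem:width}).

\item \textbf{One elementary proof for both algorithms.}
This bound and the usual elimination argument give regret
$\Ocal(\sqrt{dT\Lambda\log\log T})$ (Theorem~\ref{thm:main}), which implies both
theorems above. The full proof is in Appendix~\ref{app:proof} and imports no
lemma from the bandit literature.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Analyses of the same two algorithms. The last column gives the order of
the bound on the expected squared width after an interval of length $n$.}
\medskip
\begin{tabular}{llll}
\toprule
\textbf{Analysis} & \textbf{Algorithm} & \textbf{Regret} & \textbf{Squared width}\\
\midrule
\citet[Theorem 1]{yu2026} & \texttt{BLCE-G} &
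$\Ocal(\sqrt{dT\Lambda\log d\log\log T})$ & $(d\log d)/n$\\
\citet[Theorem 2]{yu2026} & \texttt{BLCE} &
$\Ocal(\sqrt{dT\Lambda\log T\log\log T})$ & $(d\log T)/n$\\
\midrule
Theorem~\ref{thm:main} & both &
$\Ocal(\sqrt{dT\Lambda\log\log T})$ & $d/n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Bottleneck of the Existing Analysis}

Arm elimination reduces the regret to a \emph{width}: the largest value of
$\|x\|_{V^{-1}}$ among the surviving arms of a fresh context set, where $V$ is
the Gram matrix of the preceding interval. \citet{yu2026} bound the width of
\texttt{BLCE-G} in five steps.
\begin{enumerate}
\item The elliptical potential lemma \citep{abbasi2011} replaces the width by
the growth of a log-determinant.
\item The near G-optimal design guarantee dominates the outer product of each
arm by $2d$ times a design covariance.
\item A matrix concentration inequality \citep{ruan2021} compares the mean design
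covariance with the Gram matrix of the design rounds. This is where the
regularizer $\lambda=\log(dT)$ enters.
\item Concavity of $\log\det$ combines the two comparisons.
\item A determinant--trace estimate covers the event that concentration fails.
\end{enumerate}
Lemma~\ref{lem:width} replaces all five. As in their proof, we freeze the Gram
matrix at an intermediate time and measure later arms against it. We freeze it
halfway through the uncertainty-driven rounds, however. The later arms are then
controlled by $u_{\lceil n/2\rceil}$, an earlier term of the very sequence being
bounded, so the induction hypothesis does the work of the design rounds.

\section{Related Work}

Pulling the point of largest variance goes back to \citet{wynn1970}, and
\citet{madan2019} give finite-sample guarantees for greedy designs on a fixed
set. For random context sets the rule is known as reward-free LinUCB, and it
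underlies the work of \citet{ruan2021}, \citet{zanette2021} and
\citet{zhang2021}. Their width bounds contain logarithmic factors, and we know of
no earlier $\Ocal(d/n)$ bound for this rule on random sets. Exchanging a past
context set for a fresh one, and using the monotonicity of the Gram matrix, are
steps that we take from \citet{zanette2021} and \citet{yu2026}.

For a fixed action set, \citet{wang2026} and \citet{gopalan2026} recently
obtained $\Ocal(d\sqrt T)$ regret. The former uses G-optimal designs. The latter
is closer in spirit to our lemma: it avoids the logarithm of the elliptical
potential lemma for Gaussian sampling by tracking how rank-one updates reduce
uncertainty. These results concern other algorithms, and do not cover random
context sets with $\Ocal(\log\log T)$ updates.

The rest of our proof is standard. The elimination argument and the sum over
intervals follow \citet{yu2026}; see also
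\citet[Chapters 20 and 22]{lattimore2020}. We bound the norm of a subgaussian
vector by Gaussian averaging, as in \citet{hsu2012}.

\section{Preliminaries}

\subsection{Notations}
We write $\|x\|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and
$a\wedge b=\min\{a,b\}$. The symbol $\preceq$ is the positive semidefinite order,
and $I$ is the $d\times d$ identity. Logarithms without a base are natural.

\subsection{Problem Setting}
Fix a horizon $T\ge4$. In round $t$ the learner sees a set
$\A_t\subset\mathbb R^d$ of $K$ arms, pulls some $x_t\in\A_t$, and earns
$r_t=\ip{x_t}{\theta^*}+\eta_t$. The sets $\A_1,\dots,\A_T$ are i.i.d.\ with an
arbitrary unknown law. With $x_t^*$ a maximizer of $\ip{x}{\theta^*}$ over
$\A_t$, the regret is
\[
\mathcal R(T):=\sum_{t=1}^T\E\ip{x_t^*-x_t}{\theta^*}.
\]
The assumptions are those of \citet{yu2026}.

\begin{assumption}\label{as:norm}
The parameter $\theta^*$ and all arms lie in the Euclidean unit ball.
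\end{assumption}

\begin{assumption}\label{as:noise}
The noise variables are independent of each other, of the context sets and of the
learner's random seed. They satisfy $\E e^{a\eta_t}\le e^{a^2/2}$ for all
$a\in\mathbb R$.
\end{assumption}

In particular, no round has regret greater than $2$.

\section{Algorithms \& Regret Analysis}

We restate the two algorithms of \citet{yu2026} in a common form.

\subsection{Update Schedule}
Let $L:=\log_2\log_2T$ and $n_\ell:=T^{1-2^{-\ell}}/L$, and fix $c\in(0,1)$. The
rounds are split into consecutive intervals $\I_1,\dots,\I_B$ with the lengths in
Table~\ref{tab:schedule}, except that the last interval is cut off at round $T$.
Each interval begins with its \emph{design rounds}, continues with its
\emph{uncertainty rounds}, and spends any remaining time on \emph{greedy rounds}.

\begin{table}[ht]
\centering\small
\caption{The composition of interval $\ell$.}\label{tab:schedule}
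\medskip
\begin{tabular}{lllll}
\toprule
& & \textbf{Length} & \textbf{Design rounds} & \textbf{Uncertainty rounds}\\
\midrule
\texttt{BLCE-G} & $\ell=1$ & $\lceil n_1\rceil+1$ & $\lceil cn_1\rceil$ & all the rest\\
& $\ell\ge2$ & $\lceil n_\ell\rceil+2$ & $\lceil c^2n_\ell\rceil$ & $\lceil c(1-c)n_\ell\rceil$\\
\texttt{BLCE} & $\ell=1$ & $\lceil n_1\rceil$ & $0$ & all\\
& $\ell\ge2$ & $\lceil n_\ell\rceil+1$ & $0$ & $\lceil cn_\ell\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The \texttt{BLCE-G} and \texttt{BLCE} Algorithms}

\paragraph{Estimation.}
Rewards are used only at the end of each interval $k$, to compute
\[
V_k:=\lambda I+\sum_{s\in\I_k}x_sx_s^\top,\qquad
\hat\theta_k:=V_k^{-1}\sum_{s\in\I_k}r_sx_s .
\]

\paragraph{Elimination.}
In round $t\in\I_\ell$, set $\A_t^{(0)}:=\A_t$. For $k=1,\dots,\ell-1$, define
\begin{gather*}
w_{t,k}:=\max_{x\in\A_t^{(k-1)}}\|x\|_{V_k^{-1}},\qquad
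\varepsilon_{t,k}:=\beta\big(|\A_t^{(k-1)}|\big)\,w_{t,k},\\
\A_t^{(k)}:=\big\{x\in\A_t^{(k-1)}:\ \ip{y-x}{\hat\theta_k}\le2\varepsilon_{t,k}
\text{ for all }y\in\A_t^{(k-1)}\big\}.
\end{gather*}
These sets are nonempty, since a maximizer of $\ip{\cdot}{\hat\theta_k}$
survives step $k$. The multiplier is that of \citet[Eq.~(1)]{yu2026}, namely
\begin{gather*}
\beta(q):=\big(\sqrt{2\log(q/\delta)}+\sqrt\lambda\big)\wedge
\big(2\sqrt{\log Q}+2\sqrt\lambda\big),\\
\delta:=\frac1{(B-1)T^2},\qquad
Q:=2\pi d\,(64/15)^{d-1}(B-1)^2T^2 .
\end{gather*}
All that we need about $Q$ is that $Q\ge2^d/\delta$ and $\log Q=\Ocal(d+\log T)$.

\paragraph{Selection.}
The arm $x_t$ is taken from $\A_t^{(\ell-1)}$. In an uncertainty round it
maximizes $\|x\|_{H_t^{-1}}$, where
$H_t:=\lambda I+\sum_{s\in\I_\ell,\,s<t}x_sx_s^\top$. In a greedy round it
maximizes $\ip{x}{\hat\theta_{\ell-1}}$. In a design round it is drawn from a
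near G-optimal design, which for our purposes may be any distribution on
$\A_t^{(\ell-1)}$ determined by that set.

\subsection{Regret Analysis}

\begin{theorem}[Regret of \texttt{BLCE-G} and \texttt{BLCE}]\label{thm:main}
Let the context sets be i.i.d., let Assumptions~\ref{as:norm} and~\ref{as:noise}
hold, and let $\lambda\ge1$ and $c\in(0,1)$. Put $\gamma=c(1-c)$ for
\texttt{BLCE-G} and $\gamma=c$ for \texttt{BLCE}. Then either algorithm has
$B\le3L+1$ intervals and satisfies
\begin{equation}\label{eq:explicit}
\mathcal R(T)\le 9\sqrt T+136\,\beta(K)\sqrt{dTL/\gamma}.
\end{equation}
In particular, for fixed $c$ and any $\lambda\in[1,\log(dT)]$,
\begin{equation}\label{eq:rate}
\mathcal R(T)=\Ocal\Big(\sqrt{dT}\,\big(\sqrt{\log(KT)}\wedge\sqrt{d+\log T}\big)
\sqrt{\log\log T}\Big).
\end{equation}
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:main}.}
Taking \texttt{BLCE-G} with $\lambda=\log(dT)$ gives Theorem~1 of \citet{yu2026}
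without its factor $\sqrt{\log d}$. Taking \texttt{BLCE} with $\lambda=1$ gives
their Theorem~2 without its factor $\sqrt{\log T}$. The cheaper algorithm
therefore meets the guarantee for which the design rounds were used. The width
estimate behind the theorem is tight up to a constant for $n\ge d$: if every
context set is the standard basis and the initial matrix is $I$, then
$u_n=1/\lceil n/d\rceil$.

\begin{remark}
\citet[Remark~1]{yu2026} also state their bound for \texttt{BLCE} under three
conditions, each taken conditionally on the history before interval $\ell$:
(1)~the context sets of intervals $\ell$ and $\ell+1$ have a common law
$\mathcal D_{\ell-1}$; (2)~each set of interval $\ell+1$ is independent of the
observations in interval $\ell$; (3)~each set of interval $\ell$ is independent
of the earlier observations in that interval. Theorem~\ref{thm:main} covers this
case too. Conditions (1) and (2) force $\mathcal D_\ell=\mathcal D_{\ell-1}$, and
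$\mathcal D_0$ is deterministic because the initial history is trivial. By (3),
every $\A_t$ then has law $\mathcal D_0$ given the past, which is the i.i.d.\
model.
\end{remark}

\section{Conclusion}
On i.i.d.\ context sets, uncertainty-driven exploration reduces the expected
squared width at the optimal rate $d/n$ from any initial matrix $M_0\succeq I$.
This fact shortens the analysis of \texttt{BLCE-G} and sharpens the guarantees
for both linear algorithms. We have not treated the generalized linear extension
of \citet{yu2026}, in which the Gram matrix has arm-dependent weights.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{lemma}[Width under uncertainty-driven exploration]\label{lem:width}
Let $S_1,S_2,\dots$ be a finite or infinite sequence of i.i.d.\ nonempty finite
subsets of the unit ball of $\mathbb R^d$, and let $M_0\succeq I$ be
deterministic. Define
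\[
z_i\in\operatorname*{arg\,max}_{z\in S_i}\|z\|_{M_{i-1}^{-1}},\qquad
M_i:=M_{i-1}+z_iz_i^\top,
\]
with ties broken independently of later sets. Then, for every index $n$,
\[
u_n:=\E\max_{z\in S_n}\|z\|_{M_{n-1}^{-1}}^2\le\frac{8d}{n}.
\]
\end{lemma}

\begin{proof}
Fix $1\le m\le n$ and write $M:=M_{m-1}$. For $i\ge m$ we have
$M_{i-1}\succeq M$, and the pair $(S_i,M)$ has the same law as $(S_m,M)$. Hence
\begin{equation}\label{eq:freeze}
u_i=\E\|z_i\|_{M_{i-1}^{-1}}^2\le\E\|z_i\|_{M^{-1}}^2
\le\E\max_{z\in S_i}\|z\|_{M^{-1}}^2=u_m .
\end{equation}
In particular, the sequence $(u_i)$ is nonincreasing.

Let $y_i:=M_{i-1}^{-1}z_i$, so that $0\le\ip{z_i}{y_i}\le1$. By the
Sherman--Morrison formula,
\[
y_iy_i^\top=(1+\ip{z_i}{y_i})\big(M_{i-1}^{-1}-M_i^{-1}\big)
\preceq2\big(M_{i-1}^{-1}-M_i^{-1}\big).
\]
Telescoping gives $\sum_{i=m}^ny_iy_i^\top\preceq2M^{-1}$, and taking the trace
against $M$ gives $\sum_{i=m}^n\|y_i\|_M^2\le2d$. Since $u_i=\E\ip{z_i}{y_i}$,
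the Cauchy--Schwarz inequality and \eqref{eq:freeze} yield
\begin{equation}\label{eq:recursion}
(n-m+1)\,u_n^2\le\sum_{i=m}^nu_i^2
\le\sum_{i=m}^n\E\|z_i\|_{M^{-1}}^2\;\E\|y_i\|_M^2\le2d\,u_m .
\end{equation}

Now use strong induction on $n$, starting from $u_1\le1$. For $n\ge2$, take
$m=\lceil n/2\rceil<n$. Both $m$ and $n-m+1$ are at least $n/2$, so
\eqref{eq:recursion} gives $u_n^2\le(4d/n)(8d/m)\le(8d/n)^2$.
\end{proof}

\begin{lemma}[Regret of one round]\label{lem:round}
For $1\le\ell<B$ and $t\in\I_{\ell+1}$,
\[
\E\ip{x_t^*-x_t}{\theta^*}\le4\beta(K)\,\E w_{t,\ell}+6/T^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Good event.}
Fix $k\le\ell$. Condition on all context sets, the random seed, and the noise
before interval $k$. No action in $\I_k$ uses a reward from $\I_k$, so this fixes
$(x_s)_{s\in\I_k}$, $V_k$ and $\A_t^{(k-1)}$. It leaves the law of
$(\eta_s)_{s\in\I_k}$ unchanged. Let
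$\xi:=V_k^{-1/2}\sum_{s\in\I_k}\eta_sx_s$. Because
$\sum_{s\in\I_k}x_sx_s^\top\preceq V_k$, under this conditioning we have
$\E e^{\ip{v}{\xi}}\le e^{\|v\|^2/2}$ for all $v\in\mathbb R^d$. For
$x\in\A_t^{(k-1)}$, the definition of $\hat\theta_k$ gives
\[
\ip{x}{\hat\theta_k-\theta^*}
=\ip{V_k^{-1/2}x}{\xi-\lambda V_k^{-1/2}\theta^*},
\]
where $\|V_k^{-1/2}x\|\le w_{t,k}$ and
$\|\lambda V_k^{-1/2}\theta^*\|\le\sqrt\lambda$.

We bound the contribution of $\xi$ in two ways. First, let $q=|\A_t^{(k-1)}|$. By
the scalar Chernoff bound and a union bound,
$|\ip{V_k^{-1/2}x}{\xi}|\le w_{t,k}\sqrt{2\log(q/\delta)}$ for all $q$ arms,
except with probability at most $2\delta$. Second, for an independent
$g\sim\mathcal N(0,I)$,
\[
\E e^{\|\xi\|^2/4}=\E e^{\ip{g}{\xi}/\sqrt2}\le\E e^{\|g\|^2/4}=2^{d/2}.
\]
By Markov's inequality, $\|\xi\|\le2\sqrt{\log Q}$ except with probability at
most $2^{d/2}/Q\le\delta$. These two bounds account for the two terms in the
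minimum defining $\beta(q)$. Remove the conditioning and take a union bound over
$k$. Except with probability at most $3\ell\delta\le3/T^2$,
\begin{equation}\label{eq:good}
|\ip{x}{\hat\theta_k-\theta^*}|\le\varepsilon_{t,k}
\qquad\text{for all }k\le\ell\text{ and }x\in\A_t^{(k-1)} .
\end{equation}

\textbf{Elimination.}
Suppose that \eqref{eq:good} holds. If $x_t^*\in\A_t^{(k-1)}$, then every $y$ in
this set satisfies
\[
\ip{y-x_t^*}{\hat\theta_k}\le\ip{y-x_t^*}{\theta^*}+2\varepsilon_{t,k}
\le2\varepsilon_{t,k},
\]
so $x_t^*\in\A_t^{(k)}$. Thus $x_t^*$ survives all $\ell$ steps. Since
$x_t\in\A_t^{(\ell)}$,
\[
\ip{x_t^*-x_t}{\theta^*}\le\ip{x_t^*-x_t}{\hat\theta_\ell}+2\varepsilon_{t,\ell}
\le4\varepsilon_{t,\ell}\le4\beta(K)\,w_{t,\ell}.
\]
When \eqref{eq:good} fails, the round costs at most $2$. Taking expectations
proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
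\textbf{The schedule.}
Since $T\ge4$, we have $1\le L\le\sqrt T$. Hence $n_\ell\ge1$ and
$|\I_\ell|\le n_\ell+3\le4n_\ell$. By Table~\ref{tab:schedule}, each interval
$\ell<B$ has at least $n_\ell$ rounds, of which at least $\gamma n_\ell$ are
uncertainty rounds. If $\ell\ge L$, then $n_\ell\ge T^{1-1/\log_2T}/L=T/(2L)$, so
at most $2L$ indices satisfy $L\le\ell<B$. Therefore $B-1\le3L$.

\textbf{Bounding the width.}
Fix $\ell<B$ and $t\in\I_{\ell+1}$. Let $\tau+1,\dots,\tau+N$ be the uncertainty
rounds of interval $\ell$, and condition on the history through round $\tau$.
This fixes $M_0:=H_{\tau+1}\succeq I$. It also fixes the map
$\A_s\mapsto\A_s^{(\ell-1)}$, which depends only on
$(V_k,\hat\theta_k)_{k<\ell}$ and not on $s$. The $N+1$ sets
\[
\A_{\tau+1}^{(\ell-1)},\ \dots,\ \A_{\tau+N}^{(\ell-1)},\ \A_t^{(\ell-1)}
\]
are therefore conditionally i.i.d., and the algorithm applies the rule of
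Lemma~\ref{lem:width} to the first $N$ of them. Since $V_\ell\succeq M_N$, that
lemma with $n=N+1$ gives, after averaging over the history,
\[
(\E w_{t,\ell})^2\le\E w_{t,\ell}^2\le\frac{8d}{N+1}\le\frac{8d}{\gamma n_\ell}.
\]

\textbf{Summing over intervals.}
The first interval costs at most $2|\I_1|\le8\sqrt T$. Apply
Lemma~\ref{lem:round} to all later rounds, and use
$n_{\ell+1}/\sqrt{n_\ell}=\sqrt{T/L}$:
\[
\mathcal R(T)\le8\sqrt T+\frac6T
+\sum_{\ell=1}^{B-1}4n_{\ell+1}\cdot4\beta(K)\sqrt{\frac{8d}{\gamma n_\ell}}
\le9\sqrt T+48L\,\beta(K)\sqrt{\frac{8dT}{\gamma L}} .
\]
This proves \eqref{eq:explicit}, because $48\sqrt8<136$.

Finally, let $\lambda\le\log(dT)$. If $d>T$, then \eqref{eq:rate} follows from
$\mathcal R(T)\le2T\le2\sqrt{dT}$. If $d\le T$, then $\lambda\le2\log T$.
Together with $\log(K/\delta)\le3\log(KT)$ and $\log Q=\Ocal(d+\log T)$, this
gives $\beta(K)=\Ocal\big(\sqrt{\log(KT)}\wedge\sqrt{d+\log T}\big)$, and
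\eqref{eq:rate} follows from \eqref{eq:explicit}.
\end{proof}

\end{document}
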